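# The Normalised Cross-Kernel Margin: Size-Independent Robustness of Shallow Quantum Kernels

Claude

*Autonomous unpublished manuscript*

**Abstract.** Local noise suppresses a quantum kernel exponentially in the number of qubits $N$, and the cross-kernel margin of a Quantum Kernel-Assisted Support Vector Machine (QSVM) falls with it. Dividing the kernel by its diagonal is a known remedy for global depolarising noise, but the global model does not describe shallow circuits. In this work, we prove that the remedy nevertheless succeeds for every shallow encoding under arbitrary weak local noise. Consider $L$ layers on a $D$-dimensional lattice and noise of strength $p$. If the noise follows the encoding, the normalised kernel is within $O(pL^D)$ of the ideal kernel, however large $N$ is. If it follows every layer, the error is $O(p\sqrt{NL^{D+2}})$. Both rates are attained. For Lipschitz encodings of data at bounded distance, the second error is also independent of $N$. A symmetrised normalisation gives the same bounds for the Inversion Test. These results yield *a priori* stability bounds for the cross-kernel margin.

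## 1 Introduction

Quantum kernel methods classify data through overlaps of encoded quantum states [2]. On Noisy Intermediate-Scale Quantum (NISQ) devices, each overlap is affected by every fault in the circuit. At a fixed error rate per qubit, a large circuit almost never runs without a fault.

Govender and Sinayskiy [1] measure the resulting damage by the *cross-kernel margin*, which evaluates the dual solution learned from a noisy kernel in the ideal feature space. They bound its deviation *a posteriori* and derive the kernel produced by one layer of local depolarising noise. Their expression contains $4^N$ terms and their experiments use two or three qubits. Their comparison of local and global noise is inconclusive.

This leaves a natural question: **at a fixed local error rate, how many qubits can the cross-kernel margin tolerate?** For the kernel as measured, the margin collapses once $pN$ is large, and no common rescaling repairs it. We show that the answer changes completely if the measured kernel $\tilde K$ is replaced by

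$$
\hat K_{ij}=\sqrt{\frac{\tilde K_{ij}\tilde K_{ji}}{\tilde K_{ii}\tilde K_{jj}}}. \tag{1}
$$

At fixed depth, the worst-case deviation from the ideal kernel $K$ is as follows.

| Noise and encoding | $\lvert\hat K(x,x')-K(x,x')\rvert$ |
|---|---|
| Noise after the encoding | $\Theta(p)$, for every $N$ |
| Noise after each layer | $\Theta(p\sqrt N)$, while this is small |
| Noise after each layer, Lipschitz encoding | $O\big(p(1+\lVert x-x'\rVert_2)\big)$, for every $N$ |

The upper bounds require no randomness in the circuit and no knowledge of the noise, which may be coherent or non-unital and may include cross-talk. They concern bias only. The measured entries can still be exponentially small in $pNL$, with a corresponding cost in shots. If $pNL$ is held constant at fixed depth, the bias in the first two rows decreases as $1/N$ and $1/\sqrt N$.

Sections 2 and 3 review earlier work and fix notation. Section 4 treats the unnormalised kernel. Section 5 presents the stability bounds, Section 6 shows that they are sharp, and Section 7 concludes. The supporting estimates are derived in the appendices.

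## 2 Literature Review

Thanasilp et al. [3] showed that local noise causes exponential concentration of quantum kernels. Buvarp and Werner [4] recently bounded the noisy margin using the extreme singular values of the channel. For local depolarising noise, the ratio of these values is exponential in $N$.

Diagonal normalisation is not new. Hubregtsen et al. [5] and Haug, Self and Kim [6] derived such corrections from the global depolarising model and found them useful on hardware. For symmetric kernels, (1) is the correction of [6]. It is also the geometric mean fidelity, whose robustness to local noise Elben et al. [7] observed on ten qubits.

Yang et al. [8] proposed a related rescaling of survival probabilities. Their error bound is useful when the state conditioned on a fault is sufficiently mixed. For product states, it grows exponentially with $pN$.

The strongest justification of rescaling under local noise known to us is that of Dalzell, Hunter-Jones and Brandão [9]. For sufficiently deep random circuits with $S$ gates and weak incoherent unital noise, the output distribution is on average a white-noise distribution, with error $O(p\sqrt S)$ after rescaling. Foldager and Koczor [10] found that the white-noise approximation is generally poor for shallow structured circuits. Light-cone estimates [11] remove the dependence on $N$ for local observables, but the light cone of a kernel entry contains every fault. To our knowledge, no size-independent bound on the bias of (1) has been proved for general shallow circuits.

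Our proof uses polymer models [12] and Dobrushin's inductive argument for the absence of zeros [13]. Zero-free regions for shallow circuits were established by Bravyi, Gosset and Movassagh [14], and polymer expansions for them by Mann and Minko [15]. Such expansions by themselves give an error of order $pN$ in a logarithm, and they do not apply directly to an overlap that may vanish. The work here lies in cancelling the extensive terms and in handling arbitrary pairs of states.

## 3 Preliminaries

### 3.1 QSVM Theory

For $m$ samples with labels $y_i=\pm1$, let $Y=\mathrm{diag}(y)$ and $Q=YKY$. The hard-margin dual maximises $\mathbf 1^T\alpha-\frac12\alpha^TQ\alpha$ subject to $\alpha\ge0$ and $y^T\alpha=0$. Optimising over the scale of $\alpha$ shows that the ideal margin satisfies

$$
\gamma_0^2=\min_{\beta\in\mathcal B}\beta^TQ\beta,\qquad \mathcal B=\{\beta\ge0:\ y^T\beta=0,\ \mathbf 1^T\beta=1\}.
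$$

We assume $\gamma_0>0$. For a perturbed symmetric kernel $K'$, define $Q'$ and $\gamma'^2$ in the same way, and let $\beta'$ be a minimiser. If $\gamma'^2>0$, the dual solution is $\alpha'=\beta'/\gamma'^2$. The cross-kernel margin [1] is then

$$
\gamma_\times=(\alpha'^TQ\alpha')^{-1/2}=\frac{\gamma'^2}{\sqrt{\beta'^TQ\beta'}}. \tag{2}
$$

### 3.2 Encodings and Local Noise Models

The $N$ qubits occupy points of $\mathbb Z^D$, with the $\ell^\infty$ distance. A *layer* is a unitary such that conjugation by it, or by its inverse, enlarges supports by at most distance one. An encoding is $U(x)=U_L(x)\cdots U_1(x)$, applied to $|0^N\rangle$. Its output is $\rho(x)$, and $K(x,x')=\mathrm{Tr}[\rho(x)\rho(x')]$.

The Instantaneous Quantum Polynomial-time (IQP) layer of [1] is an example with $D=1$. It applies Hadamard gates, followed by $e^{-ix_qZ_q/2}$ and $e^{-ix_qx_{q+1}Z_qZ_{q+1}/2}$ for all $q$.

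An encoding of $x\in\mathbb R^N$ is *$J$-Lipschitz* on a domain if, for every layer and every operator $O$ supported on a set $X$,

$$
\|U_l(x)OU_l(x)^\dagger-U_l(x')OU_l(x')^\dagger\|\le J\|O\|\sum_{\mathrm{dist}(q,X)\le1}|x_q-x'_q|.
$$

Only the rotations touching $X$ contribute for the IQP layer, so it has $J=1+2\pi$ on $[0,\pi]^N$.

For each qubit $q$ and each $l=0,\dots,L$, we allow a data-independent channel $\mathcal E_{l,q}$ after layer $l$, acting within distance one of $q$. The noise has *strength* $p$ if $\|\mathcal E_{l,q}-\mathrm{id}\|\le p$ in the norm induced by the Hilbert–Schmidt norm. It is *terminal* if only the channels with $l=L$ are present. The local depolarising channel is

$$
\mathcal E_q(\rho)=s\rho+(1-s)\tfrac I2\otimes\mathrm{Tr}_q\rho,\qquad s=1-p.
$$

It has strength $p$, and $p=4p_L/3$ in the notation of [1].

Let $\tilde\rho(x)$ be the noisy output. We consider kernels

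$$
\tilde K(x,x')=\mathrm{Tr}[\tilde\sigma(x)\tilde\rho(x')],
$$

where $\tilde\sigma(x)$ is produced by the same layers with a second family of completely positive noise maps of strength $p$. The Hilbert–Schmidt kernel has $\tilde\sigma=\tilde\rho$. For the Inversion Test, $\tilde\sigma(x)$ is obtained by applying the adjoint of the noisy inverse circuit to $|0^N\rangle\langle0^N|$. The two families may differ, so this includes readout errors.

## 4 Comparing Global and Local Depolarising Noise

We first consider the unnormalised Hilbert–Schmidt kernel under terminal depolarising noise with $0<p<1$. Expanding the channels gives

$$
\mathrm{Tr}\tilde\rho^2=\sum_{S}s^{2|S|}\Big(\frac{1-s^2}2\Big)^{N-|S|}\mathrm{Tr}\rho_S^2\le\Big(\frac{1+s^2}2\Big)^N,
$$

where $\rho_S$ is the reduced state on the subset $S$. This is the familiar maximal output purity. It bounds every kernel entry, and hence $\gamma'^2$. By (2), every encoding and training set satisfy

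$$
\gamma_\times\le\gamma_0^{-1}\Big(\frac{1+s^2}{2}\Big)^N. \tag{3}
$$

This decay cannot be described by one rate for all data. Take one IQP layer, $N=3n+1$ and $a=\sqrt{\pi/2}$. Consider the two-point training sets $\{(0,v),(\pi,v)\}$, with opposite labels, for

$$
v=(0,\dots,0)\qquad\text{and}\qquad v=(0,a,a,\ \dots,\ 0,a,a).
$$

Both have the identity as their ideal Gram matrix. By (2), $\gamma_\times/\gamma_0$ is $s^2$ times the noisy purity of the last $3n$ qubits. These qubits are in a product state in the first case and contain $n$ maximally entangled pairs in the second. The ratio of the second cross-kernel margin to the first is therefore

$$
\left(\frac{1+3s^4}{(1+s^2)^2}\right)^n=e^{-(1+O(p))\,pn}.
$$

Global depolarising noise gives ratio one at every rate, including the survival-matched rate of [1]. A common rescaling of the kernel leaves the ratio unchanged.

## 5 Size-Independent Stability Bound Framework

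We first prove a bound for vectors in a general tensor product, and then apply it to density matrices.

### 5.1 Stability of the Cross-Ratio

Let $\Lambda$ be a finite metric space of *sites*, in which every ball of radius $6$ contains at most $d$ sites. Let $u_0=\bigotimes_k\Omega_k$ be a product of unit vectors in finite-dimensional complex Hilbert spaces. Let $u_1=Vu_0$, where $V$ is unitary and conjugation by $V$ or $V^\dagger$ enlarges supports by at most distance one. Define

$$
n_k=I-|\Omega_k\rangle\langle\Omega_k|,\qquad \epsilon_k=\|n_ku_1\|,\qquad E=\sum_k\epsilon_k^2 .
$$

Thus $E$ is the expected number of sites at which $u_1$ differs from $u_0$.

Fix a finite ordered set of fault locations $a$, each attached to a site $k(a)$. A *fault family* $W$ assigns to each $a$ two operators $W_a^0,W_a^1$, supported within distance one of $k(a)$. We write $M_i(W)=\prod_a(I+W_a^i)$ and set

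$$
\eta(W)=\max_k\sum_{k(a)=k}\max_i\|W_a^i\|,\qquad \zeta_k(W)=\sum_{k(a)=k}\|W_a^1-W_a^0\|.
$$

With $\zeta=(\sum_k\zeta_k^2)^{1/2}$, the expression

$$
\|W\|=\eta(W)+\frac{\zeta(W)}{\sqrt{1+E}}
$$

is a norm on the complex vector space of fault families. For two families, define

$$
\mathcal K_{ij}=\langle M_i(W')u_i,\,M_j(W)u_j\rangle,\qquad G(W',W)=\frac{\mathcal K_{01}\mathcal K_{10}}{\mathcal K_{00}\mathcal K_{11}}.
$$

Inner products are linear in the second argument. In this subsection and the appendices, all constants are positive and depend only on $d$.

**Theorem 1.** *There are constants $c,C$ such that, if $r=\max(\|W\|,\|W'\|)\le c$, then $\mathcal K_{00}\mathcal K_{11}\neq0$ and*

$$
\Big|\,|G(W',W)|^{1/2}-|\langle u_0,u_1\rangle|\,\Big|\le Cr .
$$

The proof combines two estimates, derived in Appendices C and D.

**Lemma 2 (growth).** *If $\|W\|,\|W'\|\le c_0$, then $\mathcal K_{00}\mathcal K_{11}\ne0$ and $|G(W',W)|\le e^{C_1(1+E)}$.*

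**Lemma 3 (decay).** *If $\|W\|\le c_0$, then $0\le G(W,W)\le e^{1-c_2(1+E)}$.*

Neither estimate contains the number of sites, and we now play one against the other to remove $E$.

*Proof of Theorem 1.* Assume $r>0$ and put

$$
W(z)=z_1\frac{W+W'}{2r}+z_2\frac{W-W'}{2ir},\qquad \Gamma(z)=G\big(W(\bar z),W(z)\big).
$$

The function $\Gamma$ is holomorphic for $|z_1|,|z_2|\le\varrho=c_0/2$. It satisfies $\Gamma(r,ir)=G(W',W)$ and $\Gamma(0)=\omega^2$, where $\omega=|\langle u_0,u_1\rangle|$. Lemma 2 applies throughout this polydisc, and Lemma 3 applies at its real points.

We use the two-constants theorem [16] in the following form. If $f$ is holomorphic on $|z|\le\varrho$, with $\log|f|\le A$ on the disc and $\log|f|\le A'\le A$ on the real diameter, then

$$
\log|f(z)|\le A'+2(A-A')|z|/\varrho.
$$

Indeed, the harmonic measure of the arc in either half-disc is $\frac2\pi\big|\arg\frac{\varrho+z}{\varrho-z}\big|\le2|z|/\varrho$. Applying this in $z_1$ and then in $z_2$ gives

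$$
\log|\Gamma(z)|\le1+(1+E)\Big(-c_2+2(C_1+c_2)\frac{|z_1|+|z_2|}{\varrho}\Big).
$$

Hence $|\Gamma|\le e$ on the polydisc of radius $\varrho_1=\varrho c_2/(4C_1+4c_2)$.

By Cauchy's estimates, on the polydisc of radius $\varrho_1/2$,

$$
\Gamma(z)=\omega^2+\ell_1z_1+\ell_2z_2+O(|z|^2).
$$

Since $\Gamma\ge0$ at real points, the $\ell_j$ are real. Evaluating at $z_j=\pm\omega\varrho_1/2$, with the other variable zero, gives $|\ell_j|=O(\omega)$. If $\omega=0$, the origin is a minimum and $\ell_j=0$. This is the usual gradient estimate for a non-negative function.

For $r\le\varrho_1/2$, it follows that $|G-\omega^2|=O(\omega r+r^2)$. If $\omega\ge r$, divide by $|G|^{1/2}+\omega$. If $\omega<r$, both $|G|^{1/2}$ and $\omega$ are $O(r)$. ∎

### 5.2 Bound Application: Local Noise Models

**Theorem 4.** *For every $D$ there is a constant $C_D$ such that, for all encodings and noise of Section 3.2 and all $x,x'$,*

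$$
|\hat K(x,x')-K(x,x')|\le
\begin{cases}
C_D\,pL^D&\text{(a) for terminal noise,}\\[2pt]
C_D\,p\sqrt{NL^{D+2}}&\text{(b) in general,}\\[2pt]
C_D\,pL^{D+1}\big(1+JL^{D/2+1}\|x-x'\|_2\big)&\text{(c) for }J\text{-Lipschitz encodings,}
\end{cases}
$$

*provided that the relevant right-hand side is less than one.*

For the Hilbert–Schmidt kernel the proviso is unnecessary, since $0\le\hat K\le1$. Up to a constant, the bound in (b) is $p$ times the geometric mean of the circuit volume $NL$ and the light-cone volume $L^{D+1}$.

*Proof.* Write $x^0=x$ and $x^1=x'$. Partition the lattice into cubes of side $3L$ and take these as sites, with the $\ell^\infty$ distance between their labels. Then $d=13^D$ is admissible. To each site attach the space of operators on its qubits, with the Hilbert–Schmidt inner product.

Let $\mathcal U(x)$ denote conjugation by $U(x)$, and $\mathcal U_{>l}(x)$ conjugation by the layers after $l$. These maps are unitary on operator space. A superoperator supported on $X$ is a linear combination of maps $\rho\mapsto A\rho B$ with $A,B$ supported on $X$. Each layer therefore enlarges its support by at most one lattice step.

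Set $u_0=|0^N\rangle\langle0^N|$ and $V=\mathcal U(x^0)^\dagger\mathcal U(x^1)$. For $a=(l,q)$, attached to the cube containing $q$, set

$$
W_a^i=\mathcal U(x^0)^\dagger\,\mathcal U_{>l}(x^i)\,(\mathcal E_a-\mathrm{id})\,\mathcal U_{>l}(x^i)^\dagger\,\mathcal U(x^0).
$$

This is supported within lattice distance $2L+1\le3L$ of $q$, and has norm at most $p$. Ordering the faults by time, with later ones on the left, gives $M_i(W)u_i=\mathcal U(x^0)^\dagger\tilde\rho(x^i)$.

Define $W'$ similarly from $\tilde\sigma$. We index both families by the disjoint union of their fault locations, assigning zero where a fault is absent. Then $|G|^{1/2}=\hat K(x,x')$ and $\langle u_0,u_1\rangle=K(x,x')$. By Theorem 1, it remains to bound $\eta+\zeta$ for each family.

(a) Here $W_a^0=W_a^1$. Thus $\zeta=0$ and $\eta\le(3L)^Dp$.

(b) We have $\eta\le2\cdot3^DpL^{D+1}$ and $\eta\le2pNL$. Also $\zeta_k\le2\eta$ and $\sum_k\zeta_k\le4pNL$. Hence both $\eta^2$ and $\zeta^2$ are $O_D(p^2NL^{D+2})$.

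(c) Expand $\mathcal E_a-\mathrm{id}$ in the maps $\rho\mapsto P\rho P'$, with $P,P'$ Pauli strings. These maps are orthogonal unitaries, so there are $O_D(1)$ coefficients, each of modulus at most $p$. Telescoping over the layers gives

$$
\|W_a^1-W_a^0\|\le O_D(pJL)\sum_{\mathrm{dist}(q',q)\le L+1}|x_{q'}-x'_{q'}|.
$$

Sum over the $O_D(L^{D+1})$ faults of a cube, and apply Cauchy–Schwarz over the $O_D(L^D)$ qubits of the adjacent cubes. Each qubit is adjacent to boundedly many cubes, so $\zeta=O_D(pJL^{3D/2+2}\|x-x'\|_2)$. The bound on $\eta$ is as in (b). ∎

The lattice is needed only for the dependence on $L$. For two-qubit gates on arbitrary disjoint pairs and single-qubit noise, take the qubits as sites. Use the distance in the joint interaction graph of the two circuits, divided by $2L$. Then $d$ depends only on $L$, and (a) and (b) become $C_Lp$ and $C_Lp\sqrt N$.

### 5.3 Cross-Kernel Stability Bounds

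**Corollary 5.** *Let $\varepsilon$ be a bound from Theorem 4 valid for all pairs of training samples. If $\varepsilon<\gamma_0^2$, the hard-margin QSVM trained on $\hat K$ satisfies*

$$
|\gamma_\times-\gamma_0|\le\varepsilon/\gamma_0 .
$$

*Proof.* Take $K'=\hat K$ in (2). For $\beta\in\mathcal B$ we have $|\beta^T(Q'-Q)\beta|\le\varepsilon$. Hence

$$
|\gamma'^2-\gamma_0^2|\le\varepsilon,\qquad \gamma_0^2\le\beta'^TQ\beta'\le\gamma'^2+\varepsilon.
$$

The upper bound follows directly from (2). For the lower bound, use that $v/\sqrt{v+\varepsilon}$ is increasing and $\gamma'^2\ge\gamma_0^2-\varepsilon$. ∎

For one IQP layer followed by local noise, the relative deviation is thus $O(p/\gamma_0^2)$, for all $N$, all $m$ and all data. This should be compared with the exponential collapse (3).

For any fixed number of IQP layers, with noise after each, the same conclusion holds for data in $[0,\pi]^N$ of bounded Euclidean diameter. This is the regime obtained by scaling the features to prevent the ideal kernel from concentrating [6, 17].

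The Tikhonov-stabilised soft-margin problem also inherits these estimates. For the Hilbert–Schmidt kernel, $\hat K$ is positive semidefinite. The conservative bound of [1, Appendix E] then gives $|\gamma_\times^{-2}-\gamma_0^{-2}|\le2m^3C_{\rm box}^2\varepsilon/\tau$, where $C_{\rm box}$ is the box constraint and $\tau$ the ridge parameter.

## 6 Sharpness of the Bounds

### 6.1 Testing the Bounds under Local Depolarising Noise

**Theorem 6.** *Let the $N$ qubits fill a cube of side at least $L$, and use the Hilbert–Schmidt kernel with local depolarising noise. There are $c_D>0$ and encodings of two points, built from one-qubit and nearest-neighbour two-qubit gates, with the following properties.*

*(a) For terminal noise, $|\hat K-K|\ge c_D\min(1,pL^D)$.*

*(b) For noise after each layer, if $L\ge2$ and $p\sqrt{NL^{D+2}}\le c_D$, then $|\hat K-K|\ge c_D\,p\sqrt{NL^{D+2}}$.*

*Proof.* CNOT gates spread a corner qubit over a cube of side $h=\lceil L/4D\rceil$ in $D(h-1)<L/4$ layers, one axis at a time. Put $\ell=h^D$.

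(a) Prepare $(|0^\ell\rangle\pm|1^\ell\rangle)/\sqrt2$ and leave the other qubits idle. Then $K=0$. The noisy states on the cube are $A\pm B$, with $A$ diagonal and $B$ off-diagonal, and

$$
\|A\|_2^2\ge\tfrac12\Big(\frac{1+s^2}2\Big)^\ell\ge\tfrac12s^\ell,\qquad\|B\|_2^2=\tfrac12s^{2\ell}.
$$

Therefore $\hat K=(\|A\|_2^2-\|B\|_2^2)/(\|A\|_2^2+\|B\|_2^2)\ge(1-s^\ell)/2$.

(b) Choose $n\asymp_D N/L^D$ disjoint cubes of side $\max(2,h)$. Put $\delta=n^{-1/2}$, $\phi=\pi/3$ and $\phi'=\phi-\delta$.

In each cube, the first circuit rotates the corner qubit to Bloch angle $\phi'$ and then idles. The second prepares the cat state $\cos\frac\phi2|0\cdots0\rangle+\sin\frac\phi2|1\cdots1\rangle$, waits, and undoes the CNOT gates. The rotation is merged with the first CNOT. If $h=1$, the cat state occupies just two qubits. In all cases, $\Omega_D(L^{D+1})$ faults act on a cat state of at least two qubits.

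Let $f(p)$ be the normalised kernel of one cube. Then $\hat K=f(p)^n$ and $f(0)=\cos^2(\delta/2)$. Differentiating at $p=0$, a fault on qubit $q$ contributes

$$
\tfrac12\big(\mathrm{Tr}[\chi'\chi]-f(0)\,\mathrm{Tr}\chi^2\big)
$$

to $f'(0)$. Here $\chi$ is the ideal state at the time of the fault with $q$ traced out, and $\chi'$ is the corresponding state of the same circuit run with the other angle.

The contribution is zero for an idle qubit in $|0\rangle$, and $(1-f(0))/2\ge0$ for a lone rotated qubit. For a qubit of a cat state, it equals

$$
\tfrac14\big[1+\cos\phi\cos\phi'-f(0)(1+\cos^2\phi)\big]\ge\tfrac18(\cos\phi'-\cos\phi)\ge\frac\delta{8\pi}.
$$

Hence $f'(0)=\Omega_D(\delta L^{D+1})$.

Let $v=O_D(L^{D+1})$ be the number of faults in a cube. The $j$-th derivative in $p$ of either noisy state has Hilbert–Schmidt norm at most $v^j$, and the state has norm at least $(1-p)^v$. Thus $|f''|=O(v^2)$ for $pv\le1/2$.

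When $pL^{D+1}/\delta$ is sufficiently small, it follows that $f(p)-f(0)=\Omega_D(p\delta L^{D+1})$. Since $f(0)^n\ge3/4$,

$$
\hat K-K\ge\tfrac34n\big(f(p)-f(0)\big)=\Omega_D\big(pL^{D+1}\sqrt n\big).\qquad∎
$$

### 6.2 Testing the Assumptions

The distinction between terminal and interleaved noise already separates one IQP layer from two. Consider two qubits with both $Z$ angles equal to $\pi/2$, and $ZZ$ angle $0$ or $-\pi/2$. Up to a phase, the diagonal gate is $S\otimes S$ or $CZ$, respectively. In both cases, two layers output $|{++}\rangle$.

With depolarising noise after each layer, the nonzero Pauli coefficients, those of $(II,XI,IX,XX)$, are

$$
(1,s^2,s^2,s^4)\qquad\text{and}\qquad(1,s^3,s^3,s^4).
$$

These vectors are not parallel for $0<p<1$. Repeating the pair along the chain gives $K=1$, while $\hat K\to0$ as $N\to\infty$.

The features $(\pi/2,\ \pi/2+2\pi j,\ 0)$ approximate either choice arbitrarily well, because $\pi^2j$ is dense modulo $2\pi$. Thus the two-layer IQP encoding admits no bound that is uniform over $N$ and all of $\mathbb R^N$, whereas the one-layer encoding does.

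The symmetrisation in (1) is also needed. Take product states whose Bloch angles differ by $\delta$ on each qubit. Insert a coherent over-rotation by $\vartheta$, about the encoding axis, between the two halves of the Inversion Test. The two ratios $\tilde K_{01}/\tilde K_{00}$ and $\tilde K_{10}/\tilde K_{11}$ are

$$
K\big(1\pm\tan\tfrac\delta2\tan\tfrac\vartheta2\big)^{2N}.
$$

For $\delta=N^{-1/2}$ and $\vartheta\sqrt N\le1$, each has bias of order $\vartheta\sqrt N$, although the noise is terminal. Their geometric mean cancels this term.

## 7 Conclusion

In this work, we determined how local noise affects the normalised kernel of a shallow encoding as the number of qubits grows. Terminal noise leaves a bias governed by one light cone. Interleaved noise leaves a bias governed by the geometric mean of the light-cone and circuit volumes. Both rates are optimal for this normalisation, and they give *a priori* bounds on the cross-kernel margin in a regime where the unnormalised margin vanishes exponentially.

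Our constants are large and are not intended to predict few-qubit experiments. We have not determined the best dependence on depth for arbitrary connectivity. Nor have we decided whether the distance term in Theorem 4(c) is needed for the IQP encoding restricted to $[0,\pi]^N$.

# Appendix

## A Polymer Estimates

We work in the setting of Section 5.1. Two distinct sites are *adjacent* if their distance is at most $6$, and connectedness refers to this relation. Let $\bar X$ be the set of sites within distance $6$ of $X$, so that $|\bar X|\le d|X|$. For non-negative numbers $b_k$, we write $b_X=\max_{k\in X}b_k$.

Given complex weights $w_X$ on the nonempty connected sets, define

$$
Z_S(w)=\sum_{T\subseteq S}\ \prod_{X\text{ a component of }T}w_X,\qquad Z=Z_\Lambda .
$$

A connected set of size $j$ containing $k$ is traced out by a walk of length $2(j-1)$ from $k$, so there are at most $d^{2j}$ of them. With $\kappa=(8d^22^d)^{-1}$, this gives

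$$
\sum_{X\ni k\text{ connected}}(2^d\kappa)^{|X|}\le\tfrac17 . \tag{A1}
$$

**Lemma A.**

*(a) If $|w_X|\le2\kappa^{|X|}$ for all $X$, then $Z_S\neq0$ and $|Z_{S\setminus T}|\le2^{|T|}|Z_S|$ for all $S,T$. In particular, $\log Z$ has a holomorphic branch on this polydisc.*

*(b) Let the weights depend smoothly on parameters $\lambda,\mu$, which may coincide. Suppose that, at a given point,*

$$
|w_X|\le\kappa^{|X|},\qquad|\partial_\lambda w_X|,\,|\partial_\mu w_X|\le\kappa^{|X|}b_X,\qquad|\partial_\lambda\partial_\mu w_X|\le\kappa^{|X|}b_X^2 .
$$

*Then $|\partial_\lambda\partial_\mu\log Z|\le\sum_kb_k^2$ at that point.*

*(c) Let $B\subseteq\Lambda$, and let $T$ range over the sets, including the empty set, all of whose components meet $\bar B$. If $|w_X|\le\kappa^{|X|}$ and $|w_T^*|\le\kappa^{|T|}$, then*

$$
\Big|\sum_Tw_T^*\,Z_{\Lambda\setminus\overline{B\cup T}}\Big|\le3^{d|B|}|Z| .
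$$

*Proof.* (a) We show by induction on $|S|$ that $|Z_S|\ge|Z_{S\setminus k}|/2>0$ for $k\in S$. We have

$$
Z_S=Z_{S\setminus k}+\sum_{k\in X\subseteq S}w_XZ_{S\setminus\bar X}.
$$

The induction hypothesis gives $|Z_{S\setminus\bar X}|\le2^{d|X|}|Z_{S\setminus k}|$. By (A1), the sum has modulus at most $\frac27|Z_{S\setminus k}|$, which proves the claim.

(b) Put $g_X=\partial\log Z/\partial w_X=Z_{\Lambda\setminus\bar X}/Z$. By (a), $|g_X|\le2^{d|X|}$ throughout the polydisc. Apply Cauchy's estimate to $z\mapsto g_X(w+z\xi)$ on $|z|\le1$, where $|\xi_Y|=\kappa^{|Y|}$ and the phases are chosen suitably. This yields

$$
\sum_Y\kappa^{|Y|}\,|\partial g_X/\partial w_Y|\le2^{d|X|}.
$$

The Hessian $\partial g_X/\partial w_Y$ is symmetric. The chain rule and $2b_Xb_Y\le b_X^2+b_Y^2$ therefore give

$$
|\partial_\lambda\partial_\mu\log Z|\le2\sum_X(2^d\kappa)^{|X|}b_X^2\le\tfrac27\sum_kb_k^2 .
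$$

(c) By (a), the sum is at most $2^{d|B|}|Z|\sum_T(2^d\kappa)^{|T|}$. Assign each component of $T$ to its first site in $\bar B$. Then (A1) bounds the last sum by $(8/7)^{d|B|}$. ∎

## B Expansion of the Faults

Consider an ordered product $F=\prod_f(I+A_f)$, in which each $A_f$ is attached to a site and supported within distance $2$ of it. Let $F_X$ be the sum of those terms in its expansion whose chosen operators are attached to precisely the sites of $X$.

Operators belonging to different components of $X$ have disjoint supports, even after conjugation by $V$. They therefore commute, and their expectations factorise in both $u_0$ and $u_1$. Consequently,

$$
\langle u_i,Fu_i\rangle=Z(w),\qquad w_X=\langle u_i,F_Xu_i\rangle. \tag{B1}
$$

Suppose that unitaries supported on $B$ are inserted into $F$. Grouping together the components that meet $\bar B$ then expresses the expectation as the sum in Lemma A(c). The weight $w_T^*$ is the expectation of $F_T$ with the same insertions.

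We next define an observable that distinguishes $u_0$ from $u_1$. Let

$$
\Pi_k=V\prod_{\mathrm{dist}(j,k)\le1}(I-n_j)\,V^\dagger .
$$

This projector is supported within distance $2$ of $k$ and fixes $u_1$. Since $V^\dagger n_kV$ is supported within distance one of $k$, we have $\Pi_kn_k\Pi_k=\epsilon_k^2\Pi_k$. Thus the Hermitian operator $h_k=\frac12(n_k\Pi_k+\Pi_kn_k)$ satisfies

$$
\|h_k\|\le\epsilon_k,\qquad\langle u_0,h_ku_0\rangle=0,\qquad\langle u_1,h_ku_1\rangle=\epsilon_k^2 .
$$

The adjacency graph is $d$-colourable. Choose a colour class $\Lambda_*$ with $\sum_{k\in\Lambda_*}\epsilon_k^2\ge E/d$, and put $H=\sum_{k\in\Lambda_*}h_k$. Its terms commute.

Set $t=\kappa/28$, and assume from now on that $\|W\|,\|W'\|\le t/8$. Write $\zeta_k=\max(\zeta_k(W),\zeta_k(W'))$, so that $\sum_k\zeta_k^2\le1+E$. Define

$$
M(\lambda)=\prod_a\big(I+(1-\lambda)W_a^0+\lambda W_a^1\big),
$$

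and define $M'(\mu)$ likewise from $W'$. Let

$$
R(\mu,\lambda,\theta)=M'(\mu)^\dagger\,e^{\theta H}M(\lambda),
$$

extended holomorphically from real arguments. It is a product of the above form.

Fix a nonempty set $S$. Let $\lambda,\mu$ lie within distance $t/(8\zeta_S)$ of $[0,1]$, and let $|\theta|\le t/16+t/(16\epsilon_S)$. At each site of $S$, either fault family has total norm at most $t/4$, and $|\theta|\|h_k\|\le t/8$. Hence

$$
\|R_S\|\le(e^{5t/8}-1)^{|S|}\le t^{|S|}. \tag{B2}
$$

Cauchy's estimates now give the following rules for $\lambda,\mu\in[0,1]$ and $|\theta|\le t/16$:

- A derivative in $\lambda$, in $\mu$, or along $\lambda=\mu$ multiplies the bound (B2) by $8\zeta_S/t$.
- A derivative in $\theta$ multiplies it by $16\epsilon_S/t$.
- Mixed second derivatives multiply it by the product of these factors, and $\partial_\theta^2$ by $2(16\epsilon_S/t)^2$.

## C Derivation of the Growth Bound

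We prove Lemma 2, with $\theta=0$ throughout. Put $\epsilon_*=t^d$ and $B=\{k:\epsilon_k>\epsilon_*\}$, so that $|B|\le E/\epsilon_*^2$. We interpolate between the two states outside $B$, and then restore $B$ at a cost exponential in its size.

**Interpolation.** Define

$$
P(\lambda)=\prod_{k\notin B}\big(I+(\lambda-1)n_k\big),\qquad\mathcal Z(\mu,\lambda)=\langle u_1,P(\mu)R(\mu,\lambda,0)P(\lambda)u_1\rangle .
$$

With $n_A=\prod_{k\in A}n_k$, the weights in (B1) are

$$
w_X=\sum_{A'\cup S\cup A=X}(\mu-1)^{|A'|}(\lambda-1)^{|A|}\,\langle n_{A'}u_1,R_S\,n_Au_1\rangle, \tag{C1}
$$

where $A$ and $A'$ avoid $B$. There are at most $7^{|X|}$ terms.

For $k\in A$, choose a maximal set $A_0\subseteq A$ of pairwise non-adjacent sites that contains $k$. Then $|A_0|\ge|A|/d$, and

$$
\|n_Au_1\|\le\|n_{A_0}u_1\|=\prod_{j\in A_0}\epsilon_j\le\frac{\epsilon_k}{\epsilon_*}\,t^{|A|}\le t^{|A|}. \tag{C2}
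$$

For $\lambda,\mu\in[0,1]$, each term of (C1) is therefore at most $t^{|X|}$ in modulus.

Put $b_k=\epsilon_k/\epsilon_*+8\zeta_k/t$. A derivative in $\lambda$ acts either on $R_S$ or on $(\lambda-1)^{|A|}$. In the latter case $A$ is nonempty, so the factor $\epsilon_k/\epsilon_*$ in (C2) is available. The derivative thus multiplies the bound by at most $(|X|+1)b_X\le2^{|X|}b_X$.

The same holds for $\mu$, using $A'$, and the two factors multiply for the mixed derivative. Since $7\cdot4\cdot t=\kappa$, Lemma A shows that $\mathcal Z\ne0$ and

$$
|\partial_\mu\partial_\lambda\log\mathcal Z|\le\sum_kb_k^2\le C(1+E).
$$

Integrating over $[0,1]^2$ gives

$$
|\mathcal Z(0,1)\mathcal Z(1,0)|\le e^{C(1+E)}|\mathcal Z(0,0)\mathcal Z(1,1)| . \tag{C3}
$$

This is where the extensive terms cancel. Note that $\mathcal Z(1,1)=\mathcal K_{11}$. Also $\mathcal K_{00}\ne0$, by (B1), (B2) and Lemma A(a).

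**Restoring $B$.** Let $\nu=\|P(0)u_1\|$. It is nonzero, because $\nu^2$ is the value of $\mathcal Z(0,0)$ when $W=W'=0$. The vector $P(0)u_1$ is a product of the $\Omega_k$ outside $B$ and some vector on $B$. Hence there is a unitary $O$ on $B$ with $OP(0)u_1=\nu u_0$. If $B$ is empty, $O$ is a phase. It follows that

$$
\nu\,\mathcal K_{01}=\langle u_1,P(0)\,O^\dagger R(0,1,0)\,u_1\rangle .
$$

This is $\mathcal Z(0,1)$ with $O^\dagger$ inserted. The estimates (B2) and (C2) apply to arbitrary sets and are unaffected by the insertion, so $|w_T^*|\le(7t)^{|T|}$. Lemma A(c), applied here and symmetrically to $\mathcal K_{10}$, gives

$$
\nu|\mathcal K_{01}|\le3^{d|B|}|\mathcal Z(0,1)|,\qquad\nu|\mathcal K_{10}|\le3^{d|B|}|\mathcal Z(1,0)| .
$$

Finally, $\mathcal Z(0,0)=\nu^2\langle u_0,O\,R(0,0,0)\,O^\dagger u_0\rangle$ is $\nu^2$ times $\mathcal K_{00}$ with two insertions. Lemma A(c), now in the state $u_0$, gives

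$$
|\mathcal Z(0,0)|\le\nu^2\,3^{d|B|}|\mathcal K_{00}| .
$$

Combining these inequalities with (C3), the factors of $\nu$ cancel and

$$
|G|\le27^{d|B|}e^{C(1+E)}\le e^{C_1(1+E)}.\qquad∎
$$

## D Derivation of the Decay Bound

We prove Lemma 3 by showing that $H$ still distinguishes the two vectors after the faults. The first step allows $W'\ne W$.

Write $\langle\cdot\rangle_i$ for the expectation in $u_i$. With $R=R(\lambda,\lambda,\theta)$, define

$$
w_X(\lambda,\theta)=(1-\lambda)\langle R_X\rangle_0+\lambda\langle R_X\rangle_1,\qquad\psi(\lambda,\theta)=\log Z(w(\lambda,\theta)).
$$

By (B1), $e^{\psi(i,\theta)}=\langle M_i(W')u_i,e^{\theta H}M_i(W)u_i\rangle$ for $i=0,1$.

Let $\bar\epsilon_k^2=\sum_{\mathrm{dist}(j,k)\le2}\epsilon_j^2$, so that $\sum_k\bar\epsilon_k^2\le dE$. On the set of sites within distance $2$ of $X$, the reduced state of $u_0$ is pure. By the union bound, its overlap with the reduced state of $u_1$ is at least $1-|X|\bar\epsilon_X^2$. The Fuchs–van de Graaf inequality therefore gives, for any $O$ supported there,

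$$
|\langle O\rangle_1-\langle O\rangle_0|\le2\sqrt{|X|}\,\bar\epsilon_X\|O\| .
$$

Put $b_k=16(\bar\epsilon_k+\zeta_k)/t$. The last inequality and the rules following (B2) show that $|w_X|\le t^{|X|}$. They also show that the first derivatives are at most $(2t)^{|X|}b_X$, and that $\partial_\lambda\partial_\theta w_X$ and $\partial_\theta^2w_X$ are at most $(4t)^{|X|}b_X^2$. Lemma A(b) now yields

$$
|\partial_\lambda\partial_\theta\psi|,\ |\partial_\theta^2\psi|\le C_2(1+E)\qquad(0\le\lambda\le1,\ |\theta|\le t/16). \tag{D1}
$$

In particular,

$$
g(W',W)=\partial_\theta\psi(1,0)-\partial_\theta\psi(0,0)
$$

has modulus at most $C_2(1+E)$.

The function $z\mapsto g(\bar zW,zW)$ is holomorphic for $|z|\le t/(8\|W\|)$. Its value at zero is $\langle H\rangle_1-\langle H\rangle_0\ge E/d$. Choose

$$
c_0=\min\Big(\frac t8,\ \frac t{32dC_2}\Big).
$$

For $\|W\|\le c_0$, the Schwarz lemma shows that the values at $z=0$ and $z=1$ differ by at most

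$$
2C_2(1+E)\,\frac{8\|W\|}t\le\frac{1+E}{2d}.
$$

The number $g(W,W)$ is real, and so $g(W,W)\ge(E-1)/(2d)$.

Now take $W'=W$ and put $\tilde u_i=M_i(W)u_i$. Then

$$
G=\frac{|\langle\tilde u_0,\tilde u_1\rangle|^2}{\|\tilde u_0\|^2\|\tilde u_1\|^2}\ge0.
$$

Apply Cauchy–Schwarz to $\langle e^{\theta H/2}\tilde u_0,e^{-\theta H/2}\tilde u_1\rangle$, followed by Taylor's theorem and (D1). For $0<\theta\le t/16$, this gives

$$
\log G\le\psi(0,\theta)-\psi(0,0)+\psi(1,-\theta)-\psi(1,0)\le-\theta\,\frac{E-1}{2d}+C_2\theta^2(1+E).
$$

With $\theta=\min(t/16,\,1/(4dC_2))$ and $c_2=\theta/(4d)$, the right-hand side is at most

$$
c_2(3-E)\le1-c_2(1+E).\qquad∎
$$
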